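# Reservoir Conformal Prediction Given the Entire Past: Consistency without Mixing and the Minimax Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Reservoir Conformal Prediction (ResCP) builds prediction intervals by reweighting past residuals according to the similarity between states of an untrained recurrent network. Its known guarantee is asymptotic and conditions only on the current state. It also assumes strong mixing, continuity of the conditional law, and good behaviour of the random weights. We prove that, with a random tanh reservoir of growing size and an explicit temperature, ResCP consistently estimates the law of the residual given the *entire past*. No mixing, ergodicity or hypothesis on the weights is needed. For Hölder conditional laws, slightly more than $\log n$ neurons give a conditional coverage gap of at most $\exp(-c\sqrt{\log n})$ from $n$ residuals. We determine the best constant $c$ that any method can achieve and show that ResCP comes arbitrarily close to it. Finally, adding Gaussian noise to the query state removes the need for continuity in the history.

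## 1 Introduction

A forecaster who issues a prediction interval has seen the whole history of the series, so the interval should have the right coverage given that history. Methods that localize conformal prediction (CP) compress the history into a feature vector, and their guarantees usually condition on that vector. They do not control the information lost in the compression.

ResCP (Neglia et al., 2025) uses the state of an echo state network (ESN) as the feature. Theorem 3.6 of that paper states that the softmax-weighted empirical distribution of the residuals converges to their conditional law given the state. It requires a stationary and strongly mixing process, a stable reservoir and a continuous conditional law. It also assumes that the weights localize while their effective sample size diverges. No rate is given. The authors point out that conditioning on the state is weaker than conditioning on the history, and that the difference depends on what the reservoir retains.

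We show that a randomly initialized reservoir retains enough, and we quantify how much. Our contributions are the following.

- For every stable reservoir with nonzero states, we bound the error of ResCP relative to the law given the entire past, without mixing or stationarity (Proposition 3.6).
- We prove that the direction of the state of a nonlinear random reservoir with $D$ neurons determines every input history up to an error $e^{-c\sqrt D}$ (Theorem 3.7). This gives consistency and coverage given the entire past (Theorem 3.8 and Corollary 3.9).
- We find the exact minimax exponent of the coverage gap over Hölder fading-memory laws, and show that ResCP approaches it (Theorem 3.10).
- We introduce a variant with a perturbed query, which is consistent for every stationary process with atomless conditional laws (Theorem 3.11).

## 2 Background and related work

Let $\hat y_{t+H}$ be a point forecast of $y_{t+H}$ made at time $t$, for a fixed horizon $H\ge1$, and let $r_t=y_t-\hat y_t$. The reservoir receives inputs $x_t\in[-1,1]^p$, $t\in\mathbb Z$, and $r_t$ is a fixed measurable function of $x_t$. Thus $x_t$ contains the residual and possibly covariates. Unbounded variables are first passed through an injective squashing function.

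We write $x_{\le t}$ for the history and $\mathcal F_t$ for the $\sigma$-field it generates. On the set $\mathcal X$ of all histories $\mathbf x=(\mathbf x_0,\mathbf x_{-1},\dots)$ we use the fading-memory metrics
$$d_\gamma(\mathbf x,\mathbf x')=\sum_{j\ge0}\gamma^j\|\mathbf x_{-j}-\mathbf x'_{-j}\|,\qquad 0<\gamma<1 .$$
They all induce the same compact topology. Our target is the cumulative distribution function (CDF)
$$F_t(r)=\mathbb P(r_{t+H}\le r\mid\mathcal F_t),$$
and we compare CDFs in the supremum norm $\|\cdot\|_\infty$.

### 2.1 Conformal Prediction in Time Series Forecasting

Several recent results concern conditional coverage under dependence. Lee et al. (2025) apply kernel weights to a finite window of residuals and assume strong mixing coefficients of order $k^{-2-\delta}$. He and Yang (2026) obtain finite-sample and minimax bounds given a finite-dimensional covariate, under polynomial $\beta$-mixing. Dai et al. (2026) develop distributional CP for Markov processes. Han and Lin (2026) consider coverage given the full history. They assume both local concentration and that the information omitted by their state vanishes. We prove the corresponding two properties for ResCP.

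**Estimation given the infinite past.** Pattern-matching estimators that are weakly consistent for all stationary ergodic processes are classical (Algoet, 1992; Morvai et al., 1997). What is new in Theorem 3.11 is that softmax weights on random reservoir states can achieve this. Kulkarni et al. (2002) replace mixing by continuity and conditionally independent noise for nearest-neighbour and kernel estimators, and Proposition 3.6 is in the same spirit. Rates slower than every power of $n$ are familiar from functional regression (Mas, 2012) and from infinite-order regression under weak dependence (Hong and Linton, 2020).

### 2.2 Echo State Networks

An ESN with $D$ neurons, input scaling $\nu>0$ and no leak follows
$$h_t=\tanh\big(\nu(W_xx_t+b)+W_hh_{t-1}\big).\tag{1}$$

**Echo state property.** If $\|W_h\|<1$, the update is a contraction, and $h_t=h(x_{\le t})$ for a Lipschitz map $h$ on $\mathcal X$. Close histories then give close states. Conditioning on the past requires the converse implication. Separation results are known for linear reservoirs (Charles et al., 2014; Boutaib, 2024). Work on nonlinear reservoirs covers infinite-width kernels (Dong et al., 2020), embeddings of finite-dimensional dynamics (Hart et al., 2020), and approximation with specially structured random matrices (Gonon et al., 2023). We need a bound at finite width that holds for all histories at once.

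## 3 Reservoir Conformal Prediction given the entire past

### 3.1 The estimator

We use cosine similarity and a sliding calibration window, as in the experiments of Neglia et al. As in their theory, we use exact weighted quantiles and no time decay. Put $u(\mathbf x)=h(\mathbf x)/\|h(\mathbf x)\|$ and $u_t=u(x_{\le t})$. At time $t$ the calibration indices are $S_t=\{t-H-n+1,\dots,t-H\}$, and
$$w_{ts}=\frac{\exp(\langle u_t,u_s\rangle/\tau_n)}{\sum_{s'\in S_t}\exp(\langle u_t,u_{s'}\rangle/\tau_n)},\qquad \widehat F_t(r)=\sum_{s\in S_t}w_{ts}\mathbf 1\{r_{s+H}\le r\}.\tag{2}$$
If $u$ is not defined on all of $\mathcal X$, we use uniform weights. With $\widehat Q_a=\inf\{r:\widehat F_t(r)\ge a\}$ and $\alpha\in(0,1)$, the interval is
$$\widehat C_t=\big[\hat y_{t+H}+\widehat Q_a,\ \hat y_{t+H}+\widehat Q_{1-\alpha+a}\big].$$
The level $a\in[0,\alpha]$ may depend on the observed inputs, which covers both the equal-tailed and the shortest interval. We study
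$$\Delta_t=\|\widehat F_t-F_t\|_\infty,\qquad \mathrm{Gap}_t=\big|\mathbb P(y_{t+H}\in\widehat C_t\mid\mathcal F_t)-(1-\alpha)\big| .$$
In $\mathrm{Gap}_t$ we also condition on the internal randomness of the method. Expectations average over everything.

#### 3.1.1 Theoretical analysis

**Assumption 3.1 (Time-invariant conditional law).** There is a probability kernel $F$ on $\mathcal X$ such that $F_t=F(\cdot\mid x_{\le t})$ almost surely for all $t$.

Every stationary process satisfies this assumption. So do many nonstationary ones, since covariates may drift freely as long as their effect on the residual stays the same.

**Assumption 3.2 (Random reservoir).** Fix $\nu>0$ and $\rho\in(0,1)$. In (1), $W_x$ and $b$ have i.i.d. $N(0,1)$ entries, and one of the following holds.

- *Orthogonal case:* $W_h=\rho O$ with $O$ a Haar orthogonal matrix. We set $\rho_0=\rho$.
- *Gaussian case:* $W_h$ has i.i.d. $N(0,\rho^2/(4D))$ entries. We set $\rho_0=\rho/2$.

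The three arrays and the data are mutually independent.

In both cases $\|W_h\|$ tends to $\rho$, while $\rho_0$ is the gain of $W_h$ in a typical direction. The input scaling need not be small. Saturation enters through the constant
$$\kappa=\mathbb E\big[g^2\operatorname{sech}^2(\nu Rg)\big],\qquad g\sim N(0,1),\qquad R^2=\frac{p+1}{1-\rho}.$$
We have $0<\kappa<1$, and $\kappa\to1$ as $\nu\to0$.

**Assumption 3.3 (Continuity in the history).** The map $\mathbf x\mapsto F(\cdot\mid\mathbf x)$ is continuous for $\|\cdot\|_\infty$.

This is the continuity assumption of Neglia et al., applied to inputs in $[-1,1]^p$. Section 3.2 removes it.

**Assumption 3.4 (Temperature).** With $\Lambda_\rho(n)=\sqrt{2\log(1/\rho)\log(n)/p}$,
$$\tau_n\to0\qquad\text{and}\qquad\limsup_{n\to\infty}\frac{\log(1/\tau_n)}{2\Lambda_\rho(n)}<1 .$$

This condition involves only quantities chosen by the user. For example, $\tau_n=1/\log n$ always satisfies it.

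**Definition 3.5 (State modulus).** For $\delta\ge0$, let
$$\Omega(\delta)=\sup\big\{\|F(\cdot\mid\mathbf x)-F(\cdot\mid\mathbf x')\|_\infty:\ \|u(\mathbf x)-u(\mathbf x')\|\le\delta\big\}.$$

The value $\Omega(0)$ measures the information that the reservoir loses. Our first result holds for an arbitrary deterministic state map. From now on, $J$ denotes any set of $n$ consecutive times.

**Proposition 3.6 (Error of the weighted empirical CDF).** Let $u$ map $\mathcal X$ into the unit sphere of $\mathbb R^D$, with $\|u(\mathbf x)-u(\mathbf x')\|\le L_ud_\rho(\mathbf x,\mathbf x')$. Under Assumptions 3.1 and 3.4, for $n\ge n_0$ and with probability at least $1-n^{-2}$,
$$\frac1n\sum_{t\in J}\Delta_t\le2\,\Omega(\delta_n)+7\tau_n,\qquad\delta_n=C_0\sqrt{\tau_n}\log(e/\tau_n).$$
The constants $C_0$ and $n_0$ depend only on $p,H,\rho,L_u$ and the sequence $(\tau_n)$. They do not depend on $D$ or on the process.

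The Lipschitz condition holds, for some $\rho$, for every reservoir with nonzero states that satisfies the stability assumption of Neglia et al. This includes leaky and sparse ones. To make $\Omega(\delta_n)$ small we need the next theorem.

**Theorem 3.7 (The state direction determines the history).** Under Assumption 3.2, fix $0<\lambda<\kappa\rho_0$ and $\rho<\rho'<1$. There are $c,C>0$, independent of $D$, such that with probability at least $1-Ce^{-cD}$ the map $u$ is well defined and, for all $\mathbf x,\mathbf x'\in\mathcal X$,
$$\|u(\mathbf x)-u(\mathbf x')\|\le C\,d_{\rho'}(\mathbf x,\mathbf x'),\qquad d_\lambda(\mathbf x,\mathbf x')\le C\big(\|u(\mathbf x)-u(\mathbf x')\|+e^{-c\sqrt D}\big).\tag{3}$$

Combining the two results gives our main theorem.

**Theorem 3.8 (Consistency given the entire past).** Under Assumptions 3.1–3.4, let $D=D_n\to\infty$ at any speed. Then $n^{-1}\sum_{t\in J}\mathbb E\Delta_t\to0$, uniformly in $J$. If $(x_t)$ is stationary, then at every time $t$
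$$\mathbb E\,\sup_{r\in\mathbb R}\big|\widehat F_t(r)-\mathbb P(r_{t+H}\le r\mid x_{\le t})\big|\xrightarrow[n\to\infty]{}0 .$$

**Corollary 3.9 (Coverage given the entire past).** We always have $\mathbb P(y_{t+H}\in\widehat C_t\mid\mathcal F_t)\ge1-\alpha-2\Delta_t$. If $F_t$ has no atoms, then $\mathrm{Gap}_t\le2\Delta_t$. In particular, for a stationary process with atomless $F_t$, under the hypotheses of Theorem 3.8,
$$\mathbb P\big(y_{t+H}\in\widehat C_t\mid x_{\le t}\big)\to1-\alpha\quad\text{in }L^1 .$$

The proofs are in Appendix A.

**Remark.** The conditional CDF given $h_t$ is a mixture of the $F(\cdot\mid\mathbf x)$ over histories with the same state. It therefore lies within $\Omega(0)$ of $F_t$, and $\Omega(0)\to0$ in probability by (3). So Theorem 3.8 also gives the conclusion of Theorem 3.6 of Neglia et al.

The hypotheses are not nested. We drop mixing and the assumption on the weights, but we specify the similarity, bound the inputs, and use a growing random reservoir. For a fixed reservoir as in Proposition 3.6, compactness and Assumption 3.3 give $\Omega(\delta_n)\to\Omega(0)$. The limiting error is then at most $2\Omega(0)$, and it vanishes whenever the conditional law depends on the past only through $u_t$.

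#### 3.1.2 The minimax exponent

Fix $L>0$, $\beta\in(0,1]$ and $\gamma\in(0,1)$. Let $\mathcal P$ be the class of processes that satisfy Assumption 3.1 with atomless laws and
$$\|F(\cdot\mid\mathbf x)-F(\cdot\mid\mathbf x')\|_\infty\le L\,d_\gamma(\mathbf x,\mathbf x')^\beta .$$
Define the minimax gap $\mathcal R_n=\inf\sup\mathbb E\,\mathrm{Gap}_t$. The supremum is over stationary members of $\mathcal P$. The infimum is over all rules, possibly randomized, that compute an interval for $r_{t+H}$ from the last $2n$ inputs and residuals.

**Theorem 3.10 (Rate and optimality).**

(i) Under Assumption 3.2, let $D_n/\log n\to\infty$ and $\tau_n=\exp(-2\theta\Lambda_\rho(n))$ with $\theta\in(0,1)$. Uniformly over $\mathcal P$ and $J$,
$$\frac1n\sum_{t\in J}\mathbb E(\Delta_t+\mathrm{Gap}_t)\le\exp\big(-(\theta\beta\chi-o(1))\Lambda_\rho(n)\big),\qquad\chi=\min\Big\{1,\frac{\log\gamma}{\log(\kappa\rho_0)}\Big\}.$$

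(ii) The minimax gap is
$$\mathcal R_n=\exp\bigg(-(\beta+o(1))\sqrt{\frac{2\log(1/\gamma)\log n}{p}}\bigg).$$
ResCP with an orthogonal reservoir and $\rho=\gamma$ comes arbitrarily close to the constant $\beta$ when $\nu$ is small and $\theta$ is close to $1$.

The proof is in Appendix B. The rate is slower than every power of $n$, and part (ii) shows that this cost of conditioning on the entire past is unavoidable. The tuning in (ii) matches the spectral radius to the forgetting factor of the process and needs neither $L$ nor $\beta$. By (i), any other $\rho$ still gives a rate of the form $\exp(-c\sqrt{\log n})$.

### 3.2 Reservoir Conformal Prediction with a perturbed query

Assumption 3.3 excludes conditional laws with jumps, such as those of threshold models. To cover them, replace the query $u_t$ in (2) by
$$v_t=u_t+\sqrt{\tau_n}\,\xi_t,\qquad\xi_t\sim N(0,I_D),$$
with $\xi_t$ independent of everything else. The vector $v_t$ is not renormalized, and the calibration states are unchanged. We borrow the idea of randomizing the centre of localization from Hore and Barber (2025), who use it for i.i.d. data.

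**Theorem 3.11 (Universal consistency).** Let $(x_t)$ be any stationary process for which $F_t$ is almost surely atomless. Under Assumptions 3.2 and 3.4, with $D_n\to\infty$, ResCP with a perturbed query satisfies $\mathbb E\Delta_t\to0$ and $\mathbb E\,\mathrm{Gap}_t\to0$.

The proof is in Appendix C. Injective squashing does not change $\mathcal F_t$, so the theorem applies to unbounded series without moment conditions.

## 4 Conclusion and future works

With a growing random reservoir, ResCP achieves asymptotic coverage given the entire past without mixing. It approaches the minimax exponent, and one perturbation of the query makes it consistent for all stationary processes with atomless conditional laws.

Several questions remain open. We have not proved Theorem 3.7 for leaky or sparse reservoirs. We do not know the smallest reservoir that attains the minimax exponent, or whether the perturbation in Theorem 3.11 is necessary.

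# Appendix

We write $\tau=\tau_n$ and take $n$ large. Assumption 3.4 implies $1/\tau=n^{o(1)}$. Positive constants $c,C$ may change from line to line and never depend on $n$, $D$ or $t$.

We use Hoeffding's lemma, Bernstein's inequality and Dudley's entropy bound in their standard forms (Boucheron et al., 2013), together with two Gaussian facts.

- **(G1)** The singular values of a $D\times k$ standard Gaussian matrix, $k\le D$, lie within $\sqrt k+a$ of $\sqrt D$ with probability at least $1-2e^{-a^2/2}$ (Davidson and Szarek, 2001).
- **(G2)** If $f$ is $K$-Lipschitz and $\xi$ is standard Gaussian, then $\mathbb Ee^{f(\xi)}\le e^{\mathbb Ef(\xi)+K^2/2}$ (Boucheron et al., 2013, Theorem 5.5).

## A Proofs for coverage given the entire past

### A.1 The weighted empirical CDF

Let $u$ be as in Proposition 3.6. Let $N(\delta)$ be the least size of a Borel partition of $\mathcal X$ into sets whose images under $u$ have diameter at most $\delta$. We call the sets of such a partition $\delta$-cells.

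**Lemma A.1 (Number of cells).** We have $\log N(\delta)\le C\log^2(e/\delta)$ for $\delta\le1$. Under Assumption 3.4 there is $\eta>0$ such that $N(\sqrt\tau/\log n)\le n^{1-2\eta}$ for large $n$.

*Proof.* Let $\ell\ge1$ be the least integer with $2L_u\sqrt p\,\rho^\ell/(1-\rho)\le\delta/2$. Then $\ell=\log(1/\delta)/\log(1/\rho)+O(1)$. Cut each coordinate at lag $j<\ell$ into intervals of length at most $\delta\rho^{-j}/(2L_u\sqrt p\,\ell)$. This takes at most $C\ell\rho^{j-\ell}$ intervals, and the resulting boxes have images of diameter at most $\delta$. Hence, as $\delta\to0$,
$$\log N(\delta)\le\frac{p\ell(\ell+1)}2\log\frac1\rho+p\ell\log(C\ell)=(1+o(1))\frac{p\log^2(1/\delta)}{2\log(1/\rho)} .$$
This gives the first claim. For $\delta=\sqrt\tau/\log n$, Assumption 3.4 gives $\log(1/\delta)\le\theta\Lambda_\rho(n)$ for some $\theta<1$ and all large $n$. The right side is then at most $(\theta^2+o(1))\log n$. ∎

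By the first claim, we can fix $C_0\ge2$ in the definition of $\delta_n$ so that
$$N(\sqrt\tau)\exp\big(-\delta_n^2/(32\tau)\big)\le\tau^2 .\tag{4}$$

**Lemma A.2 (Adapted weights).** Let $S$ be a finite set of times, let $k_s\in[0,1]$ be $\mathcal F_s$-measurable, and put $V=\sum_{s\in S}k_s$. Fix a CDF $G$, $\varepsilon\in(0,1)$ and $m>0$. Outside an event of probability at most $(4/\varepsilon)e^{-2\varepsilon^2m/H}$, the inequality $V\ge m$ implies
$$\Big\|\frac1V\sum_{s\in S}k_s\mathbf 1\{r_{s+H}\le\cdot\}-G\Big\|_\infty\le2\varepsilon+\frac1V\sum_{s\in S}k_s\|F_s-G\|_\infty .$$

*Proof.* **Pointwise bound.** Fix a half-line $I$ and put $M=\sum_sk_s(\mathbf 1\{r_{s+H}\in I\}-F_s(I))$. Split $M$ and $V$ into parts $M_i$ and $V_i$ according to $s$ modulo $H$. Within one class, the terms before time $s$ are $\mathcal F_s$-measurable. Hoeffding's lemma and $k_s^2\le k_s$ therefore give $\mathbb E\exp(aM_i-a^2V_i/8)\le1$ for every real $a$.

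Take $a=\pm4\varepsilon$ and apply Hölder's inequality to the $H$ classes:
$$\mathbb E\exp\big((\pm4\varepsilon M-2\varepsilon^2V)/H\big)\le1 .$$
By Markov's inequality, $\mathbb P(|M|>\varepsilon V,\ V\ge m)\le2e^{-2\varepsilon^2m/H}$.

**Uniform bound.** Let $a_j$ be the $j\varepsilon$-quantile of $G$, for $1\le j<1/\varepsilon$. Apply the pointwise bound to all the half-lines $(-\infty,a_j]$ and $(-\infty,a_j)$. On each of them, the weighted empirical measure differs from $G$ by at most $\varepsilon+V^{-1}\sum_sk_s\|F_s-G\|_\infty$. Each component of $\mathbb R\setminus\{a_j\}_j$ has $G$-mass at most $\varepsilon$. Monotonicity extends the bound to all $r$ at the cost of another $\varepsilon$. ∎

*Proof of Proposition 3.6.* Put $N=N(\sqrt\tau)$ and $m=\tau n/N$. By Lemma A.1, $m\ge n^\eta$ for large $n$.

**Fixing the query.** The query depends on the calibration residuals, so we first discretize it. Choose one history $\mathbf x^\circ$ in each $(\tau/n)$-cell. There are at most $e^{C\log^2n}$ of them. For each $\mathbf x^\circ$ and each $t\in J$, apply Lemma A.2 with
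$$S=S_t,\qquad\varepsilon=\tau,\qquad G=F(\cdot\mid\mathbf x^\circ),\qquad k_s=\exp\big(-\|u_s-u(\mathbf x^\circ)\|^2/(2\tau)\big).$$
Since $\tau^2m\ge n^{\eta/2}$, all the conclusions hold together with probability at least $1-n^{-2}$. We work on this event.

For $t\in J$, let $\mathbf x^\circ$ represent the cell of $x_{\le t}$. Unit vectors satisfy $\|u-u'\|^2/2=1-\langle u,u'\rangle$. So $w_{ts}$ and $k_s/V$ differ by a factor in $[e^{-2/n},e^{2/n}]$, and the two weighted CDFs differ by at most $3/n$.

**Counting.** Call $t\in J$ *good* if at least $2m$ indices $s\in S_t$ have $x_{\le s}$ in the same $\sqrt\tau$-cell as $x_{\le t}$. If $t$ is the $i$-th time in $J$ at which a given cell is visited, then at least $i-H$ earlier visits belong to $S_t$. Hence at most $N(2m+H)\le3\tau n$ times are not good.

**Bias.** At a good time, $V\ge2me^{-1/2-1/n}\ge m$. By (4), the indices with $\|u_s-u(\mathbf x^\circ)\|>\delta_n$ have total normalized weight at most $n\tau^2/(Nm)=\tau$. All other indices satisfy $\|F_s-G\|_\infty\le\Omega(\delta_n)$, and so does $t$ itself. Therefore
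$$\Delta_t\le3/n+2\tau+\tau+2\Omega(\delta_n)\le4\tau+2\Omega(\delta_n).$$
At the remaining times $\Delta_t\le1$. Averaging over $J$ proves the proposition. ∎

### A.2 The random reservoir

We may assume that $D$ is large. Define
$$\sigma(a)=\frac{\tanh(\nu a)}\nu,\qquad\bar h_t=\frac{h_t}{\nu\sqrt D},\qquad U=\frac{\sqrt D}{\rho_0}W_h,\qquad A=[\,b,\ W_x,\ U\,].$$
Then (1) becomes
$$\bar h_t=\sigma(Az_t)/\sqrt D,\qquad z_t=(1,\ x_t,\ \rho_0\bar h_{t-1}),$$
where $\sigma(0)=0$, $0<\sigma'\le1$ and $|\sigma''|\le\nu$.

For $\zeta\in\mathbb R^k$ and $g\sim N(0,I_k)$, let $\Psi(\zeta)=\mathbb E[g\,\sigma(\langle g,\zeta\rangle)]$. Gaussian integration by parts gives $\Psi(\zeta)=\phi(\zeta)\zeta$, where $\phi(\zeta)=\mathbb E\sigma'(\|\zeta\|g_1)$. The Jacobian $\nabla\Psi(\zeta)=\mathbb E[gg^\top\sigma'(\langle g,\zeta\rangle)]$ has eigenvalues $\mathbb E[g_1^2\sigma'(\|\zeta\|g_1)]$ and $\phi(\zeta)$. Since $\sigma'(a)$ decreases in $|a|$, Chebyshev's association inequality shows that the first is at most the second. The first is at least $\kappa$ when $\|\zeta\|\le R$. Thus
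$$\nabla\Psi(\zeta)\succeq\kappa I\quad\text{and}\quad\phi(\zeta)\ge\kappa\qquad\text{for }\|\zeta\|\le R.\tag{5}$$

The next lemma handles the reuse of $W_h$ at every step. It reveals the matrix one direction at a time, a device we take from Bolthausen (2014), Bayati and Montanari (2011) and, for Haar matrices, Rangan et al. (2019).

**Lemma A.3 (Two trajectories).** Fix $\varepsilon\in(0,1)$ and two input strings of length $T$, with $k=p+1+2T\le\sqrt D$. Run the reservoir from zero on both, obtaining $z_t$ and $z'_t$ for $1\le t\le T$. There is a random matrix $Q$ with $k$ orthonormal columns, whose range contains all the $z_t$ and $z'_t$, such that $\Gamma=AQ$ satisfies
$$\|\Gamma\|\le(1+\varepsilon)\sqrt D,\qquad\sup_{\|\zeta\|\le R}\Big\|\frac1D\Gamma^\top\operatorname{diag}\big(\sigma'(\Gamma\zeta)\big)\Gamma-\nabla\Psi(\zeta)\Big\|\le\varepsilon\tag{6}$$
with probability at least $1-Ce^{-c_1D}$. The constants do not depend on $T$ or on the strings.

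*Proof.* Reveal $b$ and $W_x$, and compute the two trajectories in turn. Before the $i$-th of the $2T$ multiplications by $U$, choose a unit vector $q_i\perp q_1,\dots,q_{i-1}$ such that the vector to be multiplied lies in the span of $q_1,\dots,q_i$. The choice is a measurable function of what has been revealed. Then reveal $Uq_i$. Let $Q$ be block diagonal with blocks $I_{p+1}$ and $[q_1,\dots,q_{2T}]$, so that
$$\Gamma=[\,b,\ W_x,\ Uq_1,\dots,Uq_{2T}\,].$$

**Gaussian case.** By induction and rotation invariance, given what has been revealed, $U$ remains standard Gaussian on the complement of the directions already used. Hence $\Gamma$ has i.i.d. $N(0,1)$ entries, and (G1) gives the first bound in (6).

For fixed $\zeta$ and a fixed unit vector $v$, consider
$$B_\Gamma(\zeta,v)=\frac1D\sum_{i=1}^D(\Gamma v)_i^2\,\sigma'((\Gamma\zeta)_i).$$
Its mean is $v^\top\nabla\Psi(\zeta)v$. Its summands are i.i.d., nonnegative and dominated by $\chi^2_1$ variables. By Bernstein's inequality, a deviation larger than $\varepsilon/2$ has probability at most $2e^{-cD}$.

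A $1/D$-net of the pairs $(\zeta,v)$ has $e^{O(k\log D)}=e^{o(D)}$ points. When $\|\Gamma\|\le2\sqrt D$, the function $B_\Gamma$ is $O(\sqrt D)$-Lipschitz, and its mean is $O(1)$-Lipschitz. A union bound over the net therefore controls all pairs. The matrices in (6) are symmetric, so the second bound follows.

**Orthogonal case.** Given what has been revealed, $Oq_i$ is uniform on the unit sphere orthogonal to $Oq_1,\dots,Oq_{i-1}$. So $Y=O[q_1,\dots,q_{2T}]$ is a uniform orthonormal frame, independent of $(b,W_x)$. Let $Z$ be an independent $D\times2T$ standard Gaussian matrix. By the polar decomposition, $Y(Z^\top Z)^{1/2}$ is standard Gaussian. Hence so is
$$\Gamma_0=[\,b,\ W_x,\ Y(Z^\top Z)^{1/2}\,].$$
For fixed $\delta\in(0,1)$, (G1) gives $\|\Gamma-\Gamma_0\|\le\delta\sqrt D$ and $\|\Gamma_0\|\le2\sqrt D$, outside an event of probability $Ce^{-cD}$. For every $M>0$, the Cauchy–Schwarz inequality then yields
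$$|B_\Gamma(\zeta,v)-B_{\Gamma_0}(\zeta,v)|\le5\delta+M\nu R\delta+\frac1D\sum_i\big((\Gamma_0v)_i^2-M\big)_+ .$$
By the same Bernstein and net argument, the last term is at most $\mathbb E(g_1^2-M)_++\varepsilon/8$ for all unit $v$, outside an event of probability $Ce^{-cD}$. Choose $M$ large and then $\delta$ small, so that the right side is at most $\varepsilon/2$. Applying the Gaussian case to $\Gamma_0$ with $\varepsilon/2$ gives (6). ∎

*Proof of Theorem 3.7.* Fix $\lambda<\lambda_1<\kappa\rho_0$. Choose $\varepsilon\in(0,1)$ so small that
$$\rho(1+\varepsilon)^2\le1,\qquad\frac{\kappa-\varepsilon}{1+\varepsilon}\ge\max\Big\{\frac\kappa2,\frac{\lambda_1}{\rho_0}\Big\},\qquad\varepsilon\Big(1+\frac{4R}\kappa\Big)\le\frac\kappa{4R}.$$

**Two fixed strings.** Assume (6). Put $f(\zeta)=\sigma(\Gamma\zeta)/\sqrt D$ and $\widehat\Psi(\zeta)=\Gamma^\top f(\zeta)/\sqrt D$. The map $\widehat\Psi-\Psi$ vanishes at zero and is $\varepsilon$-Lipschitz on the ball of radius $R$. By (5), $\|\Psi(\zeta)-\Psi(\zeta')\|\ge\kappa\|\zeta-\zeta'\|$ on this ball. Therefore, on the ball,
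$$\frac{\kappa-\varepsilon}{1+\varepsilon}\|\zeta-\zeta'\|\le\|f(\zeta)-f(\zeta')\|\le(1+\varepsilon)\|\zeta-\zeta'\| .\tag{7}$$

Write $z_t=Q\zeta_t$, so that $\bar h_t=f(\zeta_t)$, and likewise for the second string. We have $\|z_1\|^2\le p+1$ and $\|z_t\|^2\le p+1+\rho\|z_{t-1}\|^2$. By induction, all the $\zeta_t$ and $\zeta'_t$ have norm in $[1,R]$. Now (7) gives
$$\|z_t-z'_t\|^2\ge\|x_t-x'_t\|^2+\lambda_1^2\|z_{t-1}-z'_{t-1}\|^2,$$
and so
$$\|z_T-z'_T\|\ge\max_{0\le j<T}\lambda_1^j\|x_{T-j}-x'_{T-j}\| .\tag{8}$$

**Normalization.** Drop the index $T$, and let $u,u'$ be the directions of $f(\zeta),f(\zeta')$. By (7), both vectors have norm in $[\kappa/2,2R]$. The ratio $\mu=\|f(\zeta)\|/\|f(\zeta')\|$ therefore satisfies $|1-\mu|\le4\|z-z'\|/\kappa$. It follows that
$$4R\|u-u'\|\ge2\|f(\zeta)-\mu f(\zeta')\|\ge\|\widehat\Psi(\zeta)-\mu\widehat\Psi(\zeta')\|\ge\|\Psi(\zeta)-\mu\Psi(\zeta')\|-\varepsilon\Big(1+\frac{4R}\kappa\Big)\|z-z'\| .$$
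By (5), $\|\Psi(\zeta)-\mu\Psi(\zeta')\|\ge\kappa\|w\|$, where $w=z-\mu'z'$ and $\mu'=\mu\phi(\zeta')/\phi(\zeta)$. Both $z$ and $z'$ have first coordinate $1$, so $|1-\mu'|\le\|w\|$. Since $z-z'=w-(1-\mu')z'$, we get $\|z-z'\|\le2R\|w\|$. By the choice of $\varepsilon$,
$$\|u-u'\|\ge\frac{\kappa}{16R^2}\|z-z'\| .\tag{9}$$

**All histories.** Let $T=\lfloor c_2\sqrt D\rfloor$. There are at most $e^{CT^2}$ pairs of strings with coordinates in $2^{-T}\mathbb Z\cap[-1,1]$. Take $c_2\le1/4$ so small that $CT^2\le c_1D/2$. By Lemma A.3 and a union bound, with probability at least $1-Ce^{-cD}$ all these pairs satisfy (8), (9) and $\|\bar h_T\|\ge\kappa/2$.

By (G1), we may also assume $\|W_h\|\le\rho'$ and $\|[b,W_x]\|\le2\sqrt D$. The update is then a $\rho'$-contraction. So $\bar h(\mathbf x)$ is well defined, bounded by a constant, and $2$-Lipschitz for $d_{\rho'}$.

Replace a history by its last $T$ inputs, rounded to the grid and run from zero. This moves $\bar h$ by at most $C(\rho'^T+2^{-T})\le Ce^{-c\sqrt D}$. Hence $\|\bar h(\mathbf x)\|\ge\kappa/4$ for every $\mathbf x$, which gives the first inequality in (3). It also shows that the replacement moves $u$ by at most $Ce^{-c\sqrt D}$.

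Finally, since $\lambda<\lambda_1$, the distance $d_\lambda(\mathbf x,\mathbf x')$ is at most $C$ times the maximum in (8) for the rounded strings, plus $C(2^{-T}+\lambda^T)$. The second inequality in (3) now follows from (8) and (9). ∎

### A.3 Consistency and coverage

*Proof of Theorem 3.8.* Choose $\rho'>\rho$ so close to $\rho$ that Assumption 3.4 also holds for $\rho'$, and fix $\lambda<\kappa\rho_0$. Condition on a reservoir satisfying (3) and apply Proposition 3.6 with $\rho'$. Let $\omega$ be the modulus of continuity of $\mathbf x\mapsto F(\cdot\mid\mathbf x)$ for $d_\lambda$. By (3), $\Omega(\delta_n)\le\omega(C\delta_n+Ce^{-c\sqrt{D_n}})$. Averaging over the reservoir gives
$$\frac1n\sum_{t\in J}\mathbb E\Delta_t\le2\,\omega\big(C\delta_n+Ce^{-c\sqrt{D_n}}\big)+7\tau_n+n^{-2}+Ce^{-cD_n}.\tag{10}$$
Since $\mathcal X$ is compact, Assumption 3.3 gives $\omega(0+)=0$. Also $\delta_n\to0$, so the right side tends to zero. Under stationarity, $\mathbb E\Delta_t$ does not depend on $t$. ∎

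*Proof of Corollary 3.9.* Given $\mathcal F_t$ and the internal randomness, the quantiles are fixed. The conditional coverage is therefore $F_t(\widehat Q_{1-\alpha+a})-F_t(\widehat Q_a-)$. For every level $q$ we have $\widehat F_t(\widehat Q_q-)\le q\le\widehat F_t(\widehat Q_q)$, and so
$$F_t(\widehat Q_q-)\le q+\Delta_t,\qquad F_t(\widehat Q_q)\ge q-\Delta_t .$$
This gives the lower bound. If $F_t$ has no atoms, it gives $|F_t(\widehat Q_q)-q|\le\Delta_t$, and hence $\mathrm{Gap}_t\le2\Delta_t$. ∎

## B Proofs for the minimax exponent

*Proof of Theorem 3.10(i).* Fix $\lambda<\kappa\rho_0$ and let $\chi_\lambda=\min\{1,\log\gamma/\log\lambda\}$. We claim that $d_\gamma\le Cd_\lambda^{\chi_\lambda}$. This is clear if $\gamma\le\lambda$, or if $d_\lambda\notin(0,1)$. Otherwise, use $\|\mathbf x_{-j}-\mathbf x'_{-j}\|\le\min\{2\sqrt p,\ d_\lambda\lambda^{-j}\}$ and split the sum defining $d_\gamma$ at $j_*=\log d_\lambda/\log\lambda$. Both geometric sums are $O(\gamma^{j_*})=O(d_\lambda^{\chi_\lambda})$.

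Thus (10) holds with $\omega(\delta)\le C\delta^{\beta\chi_\lambda}$, uniformly over $\mathcal P$. Here $\delta_n=\exp(-(\theta+o(1))\Lambda_\rho(n))$. Since $D_n/\log n\to\infty$, the terms $e^{-c\sqrt{D_n}}$, $\tau_n$, $n^{-2}$ and $e^{-cD_n}$ are all $o(\delta_n)$. As $\lambda<\kappa\rho_0$ was arbitrary, the bound for $\Delta_t$ follows. Corollary 3.9 gives the bound for $\mathrm{Gap}_t$. ∎

*Proof of Theorem 3.10(ii).*

**Upper bound.** Start the reservoir from zero at time $t-2n$, so that ResCP uses only $2n$ observations. On the event constructed in the proof of Theorem 3.7, each direction in (2) moves by at most $C\rho'^{\,n-H}$. So $\widehat F_t$ moves by $O(\rho'^{\,n-H}/\tau)$, and (i) remains valid. In the orthogonal case with $\rho=\gamma$, we have $\chi=\log\gamma/\log(\kappa\gamma)\to1$ as $\nu\to0$. Taking also $\theta$ close to $1$ gives $\liminf\log(1/\mathcal R_n)/\Lambda_\gamma(n)\ge\beta$.

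For the lower bound we use an Assouad-type construction.

**The processes.** Let $\ell$ be the least integer with $\gamma^{-p\ell(\ell+1)/2}\ge16n$. Then $\ell\log(1/\gamma)=(1+o(1))\Lambda_\gamma(n)$. At each lag $0\le j<\ell$, cut every coordinate into $M_j=\lceil\gamma^{j-\ell}\rceil$ equal intervals. This divides $\mathcal X$ into $K=\prod_jM_j^p\ge16n$ boxes.

Let $B(\mathbf x)$ be the box of $\mathbf x$, let $E_j$ be the set of interval endpoints at lag $j$, and put
$$\psi(\mathbf x)=\min_{j<\ell,\ i\le p}\gamma^j\operatorname{dist}(\mathbf x_{-j,i},E_j).$$
The function $\psi$ is $1$-Lipschitz for $d_\gamma$ and is at most $\gamma^\ell$. If $B(\mathbf x)\ne B(\mathbf x')$, then $\psi(\mathbf x)+\psi(\mathbf x')\le d_\gamma(\mathbf x,\mathbf x')$.

Give each box a label $\varphi_B\in\{\pm\cos(\pi\,\cdot),\pm\sin(\pi\,\cdot)\}$. Let $r_t$ be the first coordinate of $x_t$. Given the past, let $x_t$ have density
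$$2^{-p}\Big[1+\tfrac L2\,\psi(x_{\le t-H})^\beta\,\varphi_{B(x_{\le t-H})}(r_t)\Big]$$
on $[-1,1]^p$. This defines a Markov chain of order $k=\ell+H-1$. Its transition densities are within a factor $1\pm\varepsilon_n$ of uniform, where $\varepsilon_n=L\gamma^{\beta\ell}/2$. For large $n$ we have $(1\pm\varepsilon_n)^k\in[1/2,2]$. Doeblin's condition then gives a stationary version, in which any $k$ consecutive inputs have a density between $1/2$ and $2$ times the uniform one.

For $|r|\le1$, the conditional CDF is
$$F(r\mid\mathbf x)=\frac{r+1}2+\frac L4\,\psi(\mathbf x)^\beta\int_{-1}^r\varphi_{B(\mathbf x)} .$$
The properties of $\psi$ show that every labelling gives a member of $\mathcal P$.

**The last box is usually new.** Suppose the rule sees $x_1,\dots,x_{2n}$. Let $\mathcal E$ be the event that $\psi(x_{\le2n})\ge\gamma^\ell/(16p\ell)$ and that $B(x_{\le2n})\ne B(x_{\le s})$ for all $\ell\le s<2n$. This event is determined by the observations.

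Since $M_j\le2\gamma^{j-\ell}$, the first condition fails with probability at most $1/8$ for uniform inputs, and at most $1/4$ for our chain. The equality $B(x_{\le2n})=B(x_{\le s})$ requires $x_{2n-j}$ to fall in the same lag-$j$ cube as the earlier input $x_{s-j}$, for every $j<\ell$. Conditioning successively in time, this has probability at most $(1+\varepsilon_n)^\ell/K\le2/K$. Summing over $s$ gives at most $1/4$. Thus $\mathbb P(\mathcal E)\ge1/2$ for every labelling.

Now draw the labels independently and uniformly. On $\mathcal E$, the label of $B(x_{\le2n})$ enters the likelihood only through the density of the first $k$ inputs. Changing this label changes the likelihood by a factor of at most $4$. So each of its four values has posterior probability at least $1/16$.

**No interval suits all four labels.** Let $I$ be the reported interval intersected with $[-1,1]$. Put $w=|I|/2$ and $a=L\psi(x_{\le2n})^\beta/2\le1$. Under label $\varphi$, the conditional coverage is $w+\frac a2\int_I\varphi$. Since $\big|\frac12\int_Ie^{\mathrm i\pi r}dr\big|=\sin(\pi w)/\pi$, one of the four labels gives a gap of at least
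$$|w-(1-\alpha)|+\frac{a\sin(\pi w)}{\pi\sqrt2}\ge c_\alpha a,\qquad c_\alpha=\min_{0\le w\le1}\Big\{|w-(1-\alpha)|+\frac{\sin(\pi w)}{\pi\sqrt2}\Big\}>0 .$$
Averaging over the labels, the data and the randomness of the rule, we obtain
$$\mathcal R_n\ge\frac12\cdot\frac1{16}\cdot\frac{c_\alpha L}2\Big(\frac{\gamma^\ell}{16p\ell}\Big)^\beta=\exp\big(-(\beta+o(1))\Lambda_\gamma(n)\big).\qquad∎$$

## C Proofs for the perturbed query

Choose $\rho'$ and $\lambda$ as in the proof of Theorem 3.8, and condition on a reservoir satisfying (3). This event has probability tending to one, and all bounds below are uniform over it. Lemma A.1 and (4) apply with $\rho'$.

Let $p_{\mathbf x}$ be the density of $N(u(\mathbf x),\tau I_D)$. Write $p_s=p_{x_{\le s}}$ and $p^*=\sup_{\mathbf x}p_{\mathbf x}$. The integral of $p^*$ is the normalizing constant of Shtarkov (1987). The idea of bounding such integrals by a Gaussian width appears in Vitale (1996).

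**Lemma C.1 (Mass of the envelope).** For large $n$, $\int p^*\le2n^{1-2\eta}$.

*Proof.* Let $\delta=\sqrt\tau/\log n$. Fix a $\delta$-cell and a history $\mathbf x^\circ$ in it. Dividing by $p_{\mathbf x^\circ}$ and substituting $v=u(\mathbf x^\circ)+\sqrt\tau\xi$, we get
$$\int\sup_{\mathbf x\in\text{cell}}p_{\mathbf x}\le\mathbb Ee^{f(\xi)},\qquad f(\xi)=\sup_{\mathbf x\in\text{cell}}\frac{\langle u(\mathbf x)-u(\mathbf x^\circ),\xi\rangle}{\sqrt\tau}.$$
The function $f$ is $(1/\log n)$-Lipschitz. By Dudley's bound and Lemma A.1,
$$\mathbb Ef(\xi)\le\frac C{\sqrt\tau}\int_0^\delta\log(e/a)\,da\le\frac{C\log(e/\delta)}{\log n}\to0 .$$
By (G2), each cell contributes at most $2$. There are at most $n^{1-2\eta}$ cells. ∎

**Lemma C.2 (Decoding the perturbed query).** Fix $\varepsilon\in(0,1)$. For large $n$ there is a measurable map $v\mapsto G_v$ from $\mathbb R^D$ to CDFs, not depending on the realized data, such that $\mathbb E\|F_t-G_{v_t}\|_\infty\le2\varepsilon^2$ for every $t$.

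*Proof.* Atomless CDFs form a separable space under $\|\cdot\|_\infty$. The map $\mathbf x\mapsto F(\cdot\mid\mathbf x)$ into this space is Borel, because the norm is a supremum over rational points. By Lusin's theorem, it is uniformly continuous on some compact $\mathcal K\subset\mathcal X$ with $\mathbb P(x_{\le t}\in\mathcal K)\ge1-\varepsilon^2$. This set does not depend on $n$, on $t$ or on the reservoir.

Choose one point of $\mathcal K$ in each $\sqrt\tau$-cell that meets $\mathcal K$. Let $\hat{\mathbf x}(v)$ be the chosen point whose direction is nearest to $v$, with ties broken in a fixed order. Put $G_v=F(\cdot\mid\hat{\mathbf x}(v))$.

Suppose $x_{\le t}\in\mathcal K$, and let $u^\circ$ be the direction of the point chosen in its cell. Consider a chosen direction $u'$ at distance $d\ge\delta_n\ge2\sqrt\tau$ from $u_t$. It can be as near to $v_t$ as $u^\circ$ only if
$$2\sqrt\tau\,\langle\xi_t,u'-u^\circ\rangle\ge d^2-\tau .$$
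Since $\|u'-u^\circ\|\le d+\sqrt\tau$, this requires a standard normal variable to be at least $(d-\sqrt\tau)/(2\sqrt\tau)\ge\delta_n/(4\sqrt\tau)$. By (4) and a union bound, $\|u(\hat{\mathbf x}(v_t))-u_t\|\le\delta_n$ with conditional probability at least $1-\tau^2$.

In that case (3) gives $d_\lambda(\hat{\mathbf x}(v_t),x_{\le t})\le C(\delta_n+e^{-c\sqrt{D_n}})\to0$. Uniform continuity on $\mathcal K$ then yields $\mathbb E\|F_t-G_{v_t}\|_\infty\le\varepsilon^2+o(1)$. ∎

*Proof of Theorem 3.11.* Fix $\varepsilon\in(0,1)$ and put $m=n^\eta$. For $v\in\mathbb R^D$, define
$$k_s(v)=\frac{p_s(v)}{p^*(v)}\in(0,1],\qquad V_t(v)=\sum_{s\in S_t}k_s(v),\qquad e_s(v)=\|F_s-G_v\|_\infty .$$
Since $\|u_s\|=1$, the softmax weights for the query $v$ are exactly $k_s(v)/V_t(v)$.

By stationarity, we may draw $t$ uniformly from $J$. The probability that a condition $\mathcal B(t,v)$ holds at $(t,v_t)$ is then
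$$\frac1n\,\mathbb E\int p^*(v)\sum_{t\in J}k_t(v)\,\mathbf 1_{\mathcal B(t,v)}\,dv .\tag{11}$$
We bound this probability for four conditions.

**Term (I): $e_t(v)>\varepsilon$.** By Lemma C.2 and Markov's inequality, the probability is at most $2\varepsilon$.

**Term (II): $V_t(v)<m$.** Fix $v$ and the data, and let $t^*$ be the last such time in $J$. All such times up to $t^*-H$ lie in $S_{t^*}$, so the sum in (11) is at most $m+H$. By Lemma C.1, the probability is at most $2(m+H)n^{-2\eta}\to0$.

**Term (III): $V_t(v)\ge m$ and $\sum_{s\in S_t}k_s(v)e_s(v)>\varepsilon V_t(v)$.** We use the covering argument of the one-dimensional Hardy–Littlewood inequality. Fix $v$ and the data. For each such $t$, the interval $I_t=\{t-H-n+1,\dots,t\}$ satisfies
$$\sum_{s\in I_t}k_s\le V_t+H\le2V_t\le\frac2\varepsilon\sum_{s\in I_t}k_se_s .$$
A minimal subfamily of these intervals with the same union covers each integer at most twice. So the sum in (11) is at most $(4/\varepsilon)\sum_{s\in J'}k_se_s$, where $J'=\bigcup_{t\in J}I_t$ has at most $3n$ elements. By Lemma C.2, $\mathbb E\int p^*k_se_s=\mathbb Ee_s(v_s)\le2\varepsilon^2$. The probability is therefore at most $24\varepsilon$.

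**Term (IV): the exceptional event of Lemma A.2, for $S=S_t$, weights $k_s(v)$ and $G=G_v$.** For fixed $v$, the weights are adapted and $G_v$ is deterministic, so the lemma applies. Using $k_t\le1$ in (11) and Lemma C.1, the probability is at most $2n(4/\varepsilon)e^{-2\varepsilon^2m/H}\to0$.

If none of the four conditions holds, then $\|\widehat F_t-G_{v_t}\|_\infty\le3\varepsilon$, and so $\Delta_t\le4\varepsilon$. Since $\Delta_t\le1$ always, $\limsup_n\mathbb E\Delta_t\le30\varepsilon$. Letting $\varepsilon\to0$ proves the first claim. The proof of Corollary 3.9 applies unchanged to the perturbed weights and gives the second. ∎
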